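# STOCHASTIC DECOMPOSITION: LOWER BOUNDS FOR FIXED AND RANDOM TECHNOLOGY MATRICES

Claude

*Autonomous unpublished manuscript*

We study how far the convergence theorems for the stochastic decomposition algorithm of Higle and Sen can be made quantitative. Call an iteration an $\epsilon$-miss if its incumbent is not $\epsilon$-optimal. Fix the number $n$ of first-stage variables, the number of dual vertices, and a bound on the data. With a fixed technology matrix, the worst-case expected number of misses is of order $\epsilon^{-2}$. Two constructions mark the limits of this guarantee. With a random technology matrix, for each small $\epsilon$ there is a simple recourse problem on which, with probability at least 0.9, the first $\Omega(\epsilon^{-(n-2)/6})$ iterations are all misses. With a fixed technology matrix and certain standard tie-breaking rules, the incumbents of a two-variable problem can converge arbitrarily slowly along a subsequence, with probability arbitrarily close to one.

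## 1. Introduction

A two-stage linear program with recourse has the form

$$
\text{(P)}\qquad f^*=\operatorname*{Min}_{x\in X}\ f(x)=cx+E[h(x,\omega)],
$$

where $X\subset\mathbb R^n$ is a polytope and

$$
h(x,\omega)=\operatorname{Min}\{gy \mid Wy=\omega-Tx,\ y\ge 0\}.
$$

The stochastic decomposition (SD) algorithm of Higle and Sen [1991] draws one observation per iteration, builds cuts from stored dual vertices, and maintains an incumbent solution. Its authors prove that an identifiable subsequence of incumbents accumulates only at optimal solutions, with probability one (wp1). They give no rate and leave the rest of the sequence unsettled. They also remark that the method applies when the technology matrix $T$ is random.

Later work bears on these questions from two directions. The first concerns the regularized method of Higle and Sen [1994]. Sen and Liu [2016] strengthen its convergence theory, and Liu and Sen [2020] obtain rates for quadratic problems under further regularity conditions. Birge, Lu and Zhou [2023] bound the complexity of an inexact regularized L-shaped method. These analyses use a proximal term, which the original algorithm lacks.

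The second direction concerns unregularized cutting plane methods. There, packing arguments give bounds in which the exponent of $1/\epsilon$ grows with $n$ (Lan [2022]), and slow examples are known (Nesterov [2004, §3.3], Zhang and Sun [2022]). These results do not say whether SD, for a given recourse matrix, has the accuracy of Monte Carlo sampling or the dimension dependence of cutting planes.

We show that the answer depends on $T$. Following Hjort and Fenstad [1992], we distinguish the number of $\epsilon$-misses from the time of the last one. Under the assumptions of §2.1, we prove the following.

(a) For fixed $T$, the expected number of misses is $O(\epsilon^{-2})$, and this order is attained. The constant depends only on $n$, the number of dual vertices, a bound on the data and the parameter of the incumbent test.

(b) For random $T$ and $n\ge3$, the worst-case exponent lies between $(n-2)/6$ and $(n+2)/2$. The lower bound uses a problem that depends on $\epsilon$, has four dual vertices and involves no ties. Thus (a) fails for random $T$ when $n\ge15$.

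(c) For fixed $T$, $n=2$ and the tie-breaking rules of §4, no rate of almost sure convergence holds for all problems, even with constants that depend on the problem and the sample path.

The upper bounds are established in §2. They also show that every accumulation point of the incumbents is optimal, wp1. The constructions for (b) and (c) appear in §3 and §4.

## 2. The number of misses

### 2.1. Notation and assumptions

Let $V$ be the vertex set of $\{\pi\mid \pi W\le g\}$, and let $\omega^1,\omega^2,\dots$ be independent observations. When $T$ is random, each observation includes its own matrix, which we suppress in the notation. We retain the assumptions of Higle and Sen.

**A1.** The dual feasible region is a nonempty polytope.

**A2.** The set $X$ and the support of the random data are nonempty and compact.

**A3.** The function $h$ is nonnegative on $X$, wp1.

We use the following notation.

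- $S_k(x)=cx+\frac1k\sum_{t\le k}h(x,\omega^t)$, and $v_k=\min_X S_k$.
- $B\ge1$ bounds the Euclidean norms of $c$, $x\in X$, $\pi\in V$ and $\omega$, and the operator norm of $T$.
- $D=2B^3$, which bounds $|cx|$ and $|\pi(\omega-Tx)|$.
- A *support of $S_k$ at $y$* is a function $\ell(x)=cx+\frac1k\sum_{t\le k}\pi_t(\omega^t-Tx)$ in which each $\pi_t\in V$ is optimal for $(y,\omega^t)$.

Throughout, $0<\epsilon\le1/2$. The letter $C$ denotes constants that depend only on $n$, $|V|$, $B$ and the parameter $r\in(0,1)$ below.

### 2.2. The algorithm

**Step 0.** Let $x^1=\bar x^0$ solve (P) with the random data replaced by their means. Put $V_0=\emptyset$, $i_0=0$ and $k=1$.

**Step 1.** Draw $\omega^k$. Obtain $V_k$ by adding to $V_{k-1}$ an optimal vertex for $(x^k,\omega^k)$ and one for $(\bar x^{k-1},\omega^k)$.

**Step 2.** For $y=x^k$ and $y=\bar x^{k-1}$, form the cut $cx+\frac1k\sum_{t\le k}\pi_t(\omega^t-Tx)$, where $\pi_t$ maximizes $\pi(\omega^t-Ty)$ over $V_k$. The first cut receives index $k$, and the second replaces the cut with index $i_{k-1}$. In all other cuts, multiply the terms other than $cx$ by $(k-1)/k$. Let $f_k$ be the maximum of the cuts.

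**Step 3.** Put $\theta^k=f_{k-1}(x^k)-f_{k-1}(\bar x^{k-1})$. If
$$f_k(x^k)-f_k(\bar x^{k-1})<r\theta^k,$$
*accept* the candidate by setting $\bar x^k=x^k$ and $i_k=k$. Otherwise *reject* it, and keep the incumbent and its index.

**Step 4.** Let $x^{k+1}$ solve the master problem $\min_X f_k$. Increase $k$ and return to Step 1.

We include the cut with index 0 in $f_k$. A candidate equal to the incumbent is rejected, also when $k=1$. Unless stated otherwise, ties may be broken by any nonanticipative rule.

A cut formed in iteration $s$ appears in iteration $t\ge s$, unless it has been replaced, as

$$
cx+\frac1t\sum_{i\le s}\pi_i(\omega^i-Tx). \tag{1}
$$

We call the sum in (1) the *numerator* of the cut. By A3, $f_t\le S_t$ on $X$. A cut formed at a rejected candidate is never replaced.

Let $N(\epsilon)$ be the number of iterations $k$ with $f(\bar x^k)-f^*>\epsilon$.

### 2.3. Upper bounds

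The distinction between fixed and random $T$ enters only through the following lemma.

**LEMMA 1.** *Let $\gamma=(1-r)/8$ and $\delta>0$. Consider the pairs $(y,\ell)$ in which $y\in X$, $S_k(y)\le v_k+\delta$, and $\ell$ is a support of $S_k$ at $y$. They can be divided into classes so that*
$$S_k(y')-\ell(y')\le\gamma\delta$$
*whenever $(y,\ell)$ and $(y',\ell')$ belong to the same class. The number of classes is at most $C\log^n(2+1/\delta)$ for fixed $T$, and at most $C(1+\delta^{-n/2})$ for random $T$.*

**PROOF.** This is deferred to the appendix. ■

For each $y\in\{x^s,\bar x^{s-1}\}$, consider the fraction of indices $i\le s$ such that $V_s$ contains no optimal vertex for $(y,\omega^i)$. Let $e_s$ be the larger of these two fractions. We next show that a short run of accurate cuts solves the sample problem. Accepted and rejected candidates are counted separately, as is usual for bundle methods.

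**LEMMA 2.** *Let $\kappa=r(1-r)/(64D)$. For a sufficiently large $C$, put $L=\lceil C\log^{n+1}(1/\epsilon)\rceil$ if $T$ is fixed, and $L=\lceil C\epsilon^{-n/2}\rceil$ otherwise. If $k\ge L/(\kappa\epsilon)$ and $e_s\le\kappa\epsilon$ for $k-L\le s\le k$, then*

$$
S_k(\bar x^k)-v_k\le\epsilon\quad\text{and}\quad |f_k(\bar x^k)-v_k|\le\epsilon. \tag{2}
$$

**PROOF.** Write $S=S_k$, $G=S-v_k$ and $\eta=r(1-r)\epsilon/16$. Let $k-L\le s\le t\le k$. To turn (1) into a support of $S$ at the point where the cut was formed, we change at most $se_s$ vertices, add at most $L$ terms, and replace $1/t$ by $1/k$. On $X$, the total change is at most $2D(e_s+L/k)\le\eta$. Similarly, $f_t\le S_t\le S+\eta$. Hence

$$
|f_t(y)-S(y)|\le\eta\quad\text{for } y\in\{x^t,\bar x^{t-1},\bar x^t\}. \tag{3}
$$

Now let $k-L<t\le k$. Since $x^t$ minimizes $f_{t-1}$,

$$
f_{t-1}(x^t)\le v_k+\eta,\qquad \theta^t\le2\eta-G(\bar x^{t-1}). \tag{4}
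$$

If $x^t$ is accepted, then (3) and (4) give

$$
G(\bar x^t)\le(1-r)G(\bar x^{t-1})+4\eta\le(1-r)G(\bar x^{t-1})+r\epsilon/4.
$$

Thus the inequality $G(\bar x^t)\le\epsilon$, once attained, persists up to iteration $k$.

Suppose that $G(\bar x^k)>\epsilon$. Then $G(\bar x^t)>\epsilon$ for $k-L\le t\le k$, and each acceptance multiplies this quantity by at most $1-3r/4$. Since $G\le4D$, there are at most $C\log(1/\epsilon)$ acceptances.

If $x^t$ is rejected, put $\Delta_t=S(x^t)-f_{t-1}(x^t)$. The failed test, (3) and (4) give

$$
\Delta_t\ge-(1-r)\theta^t-3\eta\ge(1-r)\epsilon-5\eta\ge(1-r)\epsilon/2.
$$

By (4), we also have $\Delta_t\ge G(x^t)-\eta$. Let $\delta_t$ be the least number $2^j\epsilon$, $j\ge0$, that is at least $G(x^t)$. The two bounds imply

$$
\Delta_t\ge(1-r)\delta_t/4. \tag{5}
$$

Let $\ell_t$ be the support of $S$ obtained above from the cut at $x^t$. Suppose that two rejections $s<t$ have $\delta_s=\delta_t$, and that their pairs lie in the same class of Lemma 1. Cut $s$ is still present, so $f_{t-1}\ge\ell_s-\eta$ and

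$$
\Delta_t\le\gamma\delta_t+\eta<(1-r)\delta_t/4.
$$

This contradicts (5). The number of rejections is therefore at most the number of classes, summed over the $O(\log(1/\epsilon))$ possible values of $\delta_t$. With $L$ as stated, acceptances and rejections together number fewer than $L$, which is impossible.

This proves the first part of (2). The second follows from $S(\bar x^k)-\eta\le f_k(\bar x^k)\le S(\bar x^k)$. ■

We use two standard inequalities. First, suppose that a family of events picks out at most $m$ subsets from any $2s$ outcomes. If $P_s$ is the empirical measure of $s$ independent observations, then

$$
P\{P_s(Q)>2P(Q)+z\text{ for some }Q\text{ in the family}\}\le4m\,e^{-sz/4}. \tag{6}
$$

This follows from the relative deviation bound of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi [2005, Theorem 5.1]). Second, $h$ is bounded and uniformly Lipschitz in $x$, so Dudley's entropy bound and the bounded differences inequality give

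$$
P\{\max_X|S_k-f|>Ck^{-1/2}+z\}\le e^{-2kz^2/D^2} \tag{7}
$$

(Boucheron, Lugosi and Massart [2013, Chapters 6 and 13]). We also use the fact that $H$ affine functions on $\mathbb R^n$ have at most $(2H+1)^n$ sign patterns.

**THEOREM 3.** *Under A1–A3, the expected number of iterations in which (2) fails is at most $CL/\epsilon$. Consequently,*

$$
E[N(\epsilon)]\le
\begin{cases}
C\epsilon^{-2}&\text{if }T\text{ is fixed},\\
C(\epsilon^{-2}+\epsilon^{-1-n/2})&\text{if }T\text{ is random}.
\end{cases}
$$

*The same bounds hold for the expected number of $k$ with $|f_k(\bar x^k)-f^*|>\epsilon$.*

**PROOF.** For $x\in X$ and $U\subseteq V$, let $Q(x,U)$ be the set of outcomes for which no element of $U$ is optimal at $x$. Put

$$
p_s=\max\{P(Q(x^s,V_{s-1})),\ P(Q(\bar x^{s-1},V_{s-1}))\}.
$$

Given the past, iteration $s$ finds a new vertex with probability at least $p_s$. Hence $E\sum_sp_s\le|V|$, and the expected number of $s$ with $p_s>\kappa\epsilon/4$ is at most $C/\epsilon$.

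For $2s$ given outcomes, membership in $Q(x,U)$ is determined by $U$ and the signs of $2s|V|^2$ affine functions of $x$. Thus (6) applies with $m=2^{|V|}(4s|V|^2+1)^n$. For $z=\kappa\epsilon/2$, its right-hand side sums to at most one over $s\ge s_0=C\epsilon^{-1}\log(1/\epsilon)$.

If $e_s>\kappa\epsilon$, then either $p_s>\kappa\epsilon/4$ or the event in (6) occurs. The expected number of such $s\ge s_0$ is therefore at most $C/\epsilon$. Each violates the hypothesis of Lemma 2 for at most $L+1$ values of $k$. The expected number of failures of (2) is thus at most

$$
L/(\kappa\epsilon)+s_0+L+C(L+1)/\epsilon\le CL/\epsilon.
$$

Finally, suppose that (2) holds with $\epsilon/2$ in place of $\epsilon$, and that $\max_X|S_k-f|\le\epsilon/4$. Then both errors in the theorem are at most $\epsilon$. By (7), the second condition fails at most $C\epsilon^{-2}$ times in expectation. ■

**COROLLARY 4.** *Under A1–A3, for fixed or random $T$, both $f(\bar x^k)$ and $f_k(\bar x^k)$ converge to $f^*$, and every accumulation point of $\{\bar x^k\}$ is optimal, wp1.*

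The order $\epsilon^{-2}$ is attained. Take $X=[-1,1]$, $c=0$ and $h=|\omega-x|$, where $\omega=\pm2$ with probabilities $1/2\pm\epsilon$. With $Z_k=\sum_{t\le k}\omega^t/2$, we have $f_k(x)=S_k(x)=2-Z_kx/k$. If $k$ is large and $Z_{k-1}\le-\sqrt k$, then $x^k=-1$ and $Z_k/k<rZ_{k-1}/(k-1)$. Hence $\bar x^k=-1$, and the error is $4\epsilon$. For small $\epsilon$, the central limit theorem bounds the probability of this event away from zero throughout $\epsilon^{-2}/2\le k\le\epsilon^{-2}$.

## 3. A random technology matrix

We now show that, for random $T$, the exponent in Theorem 3 must grow linearly with $n$.

**THEOREM 5.** *For each $n\ge3$ there is $a_n>0$ with the following property. For all sufficiently small $\epsilon$, there is a simple recourse problem satisfying A1–A3, with random $T$, $|V|=4$, $B=n$, and $O(n\epsilon^{-1/3})$ scenarios and first-stage constraints, on which, with probability at least $0.9$,*

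$$
f(\bar x^k)-f^*>\epsilon\quad\text{for all }k\le a_n\epsilon^{-(n-2)/6}.
$$

*This holds for every $r$. On the same event, the master problems and subproblem duals of these iterations have unique solutions.*

As in Nemirovski's example for Kelley's method (see Nesterov [2004, §3.3]), an old and nearly flat cut remains active while new cuts each remove little. Here the update (1) slowly rotates the old cut, and this rotation selects the candidates. The feasible region is a deformed product of polygons, in the manner of Goldfarb [1994] and Amenta and Ziegler [1999]. We arrange it so that the rotation reaches a new vertex in every iteration.

### 3.1. The feasible region

Let $b=\lfloor(n-1)/2\rfloor$ and $M=\lfloor(100b\epsilon)^{-1/3}\rfloor$. The variables are $x=(z_1,w_1,\dots,z_b,w_b,u)$, with one more variable fixed at zero if $n$ is even. Put $z_{b+1}=0$, and for a small $\zeta>0$ define

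$$
\sigma_{i,m}(x)=w_i-mz_i+m^2/2+\zeta M z_{i+1}\mathbf 1\{m\text{ odd}\},
\qquad 1\le i\le b,\quad 0\le m\le M.
$$

The set $X$ is given by $\sigma_{i,m}\ge0$, $0\le z_i\le M$, $w_i\le M^2$ and $0\le u\le1$.

For $\mathbf m\in\{0,\dots,M-1\}^b$, let $x(\mathbf m,u)$ be the solution of the block triangular system $\sigma_{i,m_i}=\sigma_{i,m_i+1}=0$, $1\le i\le b$. At $\zeta=0$, this point has

$$
z_i=m_i+\tfrac12,\qquad w_i=\tfrac12m_i(m_i+1),\qquad
\sigma_{i,m}=\tfrac12(m-m_i)(m-m_i-1).
$$

The remaining constraints on $z$ and $w$ are strict there. Hence all these points, with $0\le u\le1$, lie in $X$ when $\zeta$ is small.

Given $\lambda\in(0,M)$, put $\lambda_1=\lambda$ and $\lambda_{i+1}=M\operatorname{dist}(\lambda_i,2\mathbb Z)$. Call $\lambda$ *regular* if none of $\lambda_1,\dots,\lambda_b$ is an integer, and then put $\mathbf m(\lambda)=(\lfloor\lambda_i\rfloor)_{i\le b}$.

**LEMMA 6.** *If $\lambda$ is regular, the minimizers of $\sum_i\zeta^{i-1}w_i-\lambda z_1$ on $X$ are the points $x(\mathbf m(\lambda),u)$, $0\le u\le1$. If $\lambda$ and $\lambda'$ are regular and $|\lambda-\lambda'|\ge M^{1-b}$, then $\mathbf m(\lambda)\ne\mathbf m(\lambda')$.*

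**PROOF.** With $m_i=\lfloor\lambda_i\rfloor$,

$$
(m_i+1-\lambda_i)\sigma_{i,m_i}+(\lambda_i-m_i)\sigma_{i,m_i+1}
=w_i-\lambda_iz_i+\zeta\lambda_{i+1}z_{i+1}+\text{constant},
$$

because the weight on the odd index is $\operatorname{dist}(\lambda_i,2\mathbb Z)$. Multiply by $\zeta^{i-1}$ and sum over $i$. The right-hand side telescopes to the objective plus a constant. All weights on the left are positive, which proves the first assertion.

If $\mathbf m(\lambda)=\mathbf m(\lambda')$, then $M^{b-1}|\lambda-\lambda'|=|\lambda_b-\lambda_b'|<1$. This proves the second. ■

### 3.2. The costs

Let $p>4M^2$ be prime, and put

$$
A(x)=\sum_i\zeta^{i-1}w_i-z_1/p-u,\qquad A'(x)=-4M^{3-b}z_1+5M^2u.
$$

For a small $\rho>0$, define

$$
cx=\rho A'(x),\qquad h_0(x)=\rho\,(A(x)-A'(x)+A_0),
$$

where the constant $A_0$ makes $h_0$ positive on $X$.

Take $W=[I,-I]$ and $g=(1,1,0,0)$, so that the dual region is $[0,1]^2$. Let $\omega-Tx=(R(x),h_0(x))$, where $R$ is a random affine function. Then $h=\max\{R,0\}+h_0$.

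With probability $q=M^{-2}$ the *rare scenario* occurs, and $R(x)=u-1/2$. Otherwise $R$ is one of the functions

$$
R_{i,m}(x)=M^{-2}\left[(m+\tfrac12)z_i-w_i-\tfrac12m(m+1)-\tfrac14+d-u\right],
$$

where $1\le i\le b$, $0\le m<M$ and $d=1/(20b)$. Each of these has probability $\mu=(1-q)/(bM)$.

We take $\zeta$ so small that

$$
\left|M^2R_{i,m}(x(\mathbf m,u))-\left[d-u-\tfrac12(m-m_i)^2\right]\right|\le d/2 \tag{8}
$$

for all indices. This is possible because the left-hand side vanishes at $\zeta=0$. Thus only the rare scenario has $R>0$ at $x(\mathbf m,1)$, and only the $b$ scenarios $(i,m_i)$ have $R>0$ at $x(\mathbf m,0)$. All other scenarios have $R<0$ at these points.

At points of either kind, $E[\max\{R,0\}]\ge1/(50bM^3)$. At the origin, which is feasible, this expectation is zero. We may therefore choose $\rho$ so small that

$$
f(x(\mathbf m,u))-f^*>1/(100bM^3)\ge\epsilon\qquad(u=0,1) \tag{9}
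$$

and

$$
(4M^2+M^b)\max_Xh_0<M^{-2}. \tag{10}
$$

Measuring $z_i$ in units of $M$ and $w_i$ in units of $M^2$ does not affect SD. After this rescaling, $X\subseteq[0,1]^n$, and the data satisfy the bound $B=n$ when $\rho$ is small.

### 3.3. Proof of Theorem 5

Let $t_0$ be the number of observations that precede the first rare scenario. Consider the event that

(i) $M^2/50\le t_0\le4M^2$, and

(ii) for every $t\ge M^2/50$, each scenario $(i,m)$ occurs between $\mu t/2$ and $3\mu t/2$ times among the first $t$ observations.

Condition (i) fails with probability at most $1/50+q+e^{-4}$. By Chernoff's inequality, (ii) fails with probability at most $2bM\sum_{t\ge M^2/50}e^{-\mu t/12}$, which tends to zero as $M$ grows. For small $\epsilon$, the event therefore has probability at least 0.9, and on it $\mu t_0\ge8$. We assume that it occurs.

*The first $t_0$ iterations.* By Lemma 6, the unique minimizer of $cx+h_0=\rho(A+A_0)$ is $y^0=x(\mathbf m(1/p),1)$. By (8), the mean of $R(y^0)$ is negative, so Step 0 returns $y^0$.

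For $k\le t_0$, the cuts formed at $y^0$ have numerator $kh_0$. Hence $f_k=cx+h_0$, and the candidate remains $y^0$. It equals the incumbent and is rejected, so the cut with numerator $t_0h_0$ is never replaced.

*The rotation.* For $t_0<k\le t_0+M^b/400$, this cut equals

$$
\Phi_k(x)=\frac{\rho t_0}{k}\left[A(x)+\frac{k-t_0}{t_0}A'(x)+A_0\right].
$$

By (i), the coefficient of $u$ is now positive. The coefficient of $z_1$ in the bracket is $-\lambda(k)$, where

$$
\lambda(k)=\frac1p+\frac{4M^{3-b}(k-t_0)}{t_0}.
$$

The increments of $\lambda(k)$ lie between $M^{1-b}$ and $200M^{1-b}$, so $0<\lambda(k)<M$. Since $p$ divides neither $t_0$ nor $M$, it divides the reduced denominator of every $\lambda_i$ derived from $\lambda(k)$. Thus $\lambda(k)$ is regular. By Lemma 6, $\Phi_k$ has the unique minimizer $y^k=x(\mathbf m(\lambda(k)),0)$, and these points are distinct.

*The candidates.* We show by induction that $y^k$ is the unique solution of master problem $k$. Since $f_k\ge\Phi_k$, it suffices to show that no numerator exceeds $t_0h_0$ at $y^k$. This is clear for cuts formed by iteration $t_0$.

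After iteration $t_0$, the vertices $(0,1)$ and $(1,1)$ are both stored, so new cuts are exact. A cut formed at $y$ in iteration $t\in(t_0,k]$ has numerator $th_0+\Sigma$, where $\Sigma$ is the sum of the observed functions $R$ that are positive at $y$. By induction, $y$ is either $y^0$ or $y^s$ with $t_0<s<k$.

If $y=y^0$, then $\Sigma(y^k)\le-1/2$. Otherwise the index vectors of $y$ and $y^k$ differ in at least one place, and (8) and (ii) give

$$
M^2\Sigma(y^k)\le b\cdot\frac{3\mu t}{2}\cdot\frac{3d}{2}-\frac{\mu t}{2}\cdot\frac12
=-\frac{11\mu t}{80}\le-1.
$$

In both cases the numerator is negative at $y^k$, by (10). This completes the induction.

Every incumbent is a current or earlier candidate. By (9), all iterations $k\le M^b/400$ are therefore misses. Since $b/3\ge(n-2)/6$, the theorem follows. ■

## 4. The last miss

We return to fixed $T$. By (7) and the Borel–Cantelli lemma, exact minimizers of $S_k$ have error $O(\sqrt{\log k/k})$, wp1. Theorem 3 might suggest the same for SD. However, the incumbent can pass repeatedly through a region where an undiscovered vertex is needed, and leave each time before that vertex is found.

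The master problems in this section have multiple solutions, so we specify how ties are broken.

**Rule R.** Fix $\nu\in[0,1/2]$. If the solution set in Step 0 or Step 4 is a box $[l_1,1]\times[l_2,1]$, return $(1-\nu)(l_1,l_2)+\nu(1,1)$. Resolve ties in Step 2 in favor of the vertex stored first.

The choice $\nu=0$ gives the lexicographically least solution, which is also the solution of least norm. The choice $\nu=1/2$ gives the center of the box.

**THEOREM 7.** *Let $r,\alpha\in(0,1)$, and let $\epsilon_k\to0$. There is a problem satisfying A1–A3, with fixed $T$, $n=2$ and $|V|=4$, on which SD with Rule R satisfies*

$$
P\{f(\bar x^k)-f^*>\epsilon_k\text{ for infinitely many }k\}\ge1-\alpha.
$$

**PROOF.** Take $X=[0,1]^2$, $c=0$, $\beta=(1-r)/2$ and

$$
h(x,\omega)=\max\{0,\ d'-x_1,\ \beta(d''-x_2),\ x_1-x_2-\xi\}.
$$

Here two capacities face demands $d'$ and $d''$, and an imbalance greater than $\xi$ is penalized. The dual region is $\{\pi\in\mathbb R^3_+\mid\pi_1+\pi_2+\pi_3\le1\}$. Its vertices $\pi^0,\dots,\pi^3$ correspond, in order, to the four terms.

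Let $\xi$ be uniform on $[0,4/\alpha]$. Independently, draw a level $J\in\{0,1,\dots\}$ with $P(J\ge j)=q_j$. With $d_j=1-4^{-j}$, set

$$
(d',d'')=
\begin{cases}
(-1,-1)&J=0,\\
(-1,d_1)&J=1,\\
(d_J,d_J)&J\ge2.
\end{cases}
$$

Then $f^*=f(1,1)=0$.

Choose integers $K_j>j^2$ such that, for all $k\ge K_j$,

$$
\epsilon_k<\frac{\alpha}{4}16^{-j}\quad\text{and}\quad(1-\beta)\frac{k}{k+1}>r. \tag{11}
$$

Next choose positive $q_j$ decreasing so rapidly that $\sum_{j\ge1}[(K_j+2)q_j+q_{j+1}/q_j]\le\alpha/2$.

Let $\tau_j$ be the first iteration whose level is at least $j$. Consider the event that every observed $\xi$ is positive and that, for all $j\ge1$,

- $\tau_j\ge K_j$, and observation $\tau_j$ has level exactly $j$;
- the next two observations have level less than $j$ and $\xi>3\cdot4^{-j}$.

By a union bound, this event has probability at least $1-\alpha$. We assume that it occurs.

Put $s_j=d_j+\nu(1-d_j)$, so that $d_j\le s_j<d_{j+1}$. Define $y_0=(s_0,s_0)$, $y_1=(s_0,s_1)$, and $y_j=(s_j,s_j)$ for $j\ge2$.

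The mean value problem has zero cost on all of $X$, so $x^1=y_0$. Iteration 1 stores $\pi^0$ and creates a zero cut that is never replaced. At $y_j$, the vertex $\pi^0$ is optimal for all observations of level at most $j$, and $\pi^3$ is not. While only such levels have been observed, the cuts formed at $y_j$ are zero.

We show by induction that iteration $k=\tau_j$ begins with candidate and incumbent both equal to $y_{j-1}$, and with $\pi^3$ undiscovered.

For $j=1$, iteration $k$ stores $\pi^2$ and creates a permanent cut with numerator $\beta(d_1-x_2)$. The next candidate is $y_1$. Its estimated cost is zero, and it is accepted by (11). The algorithm then remains at $y_1$ until $\tau_2$.

For $j\ge2$, let $a$ be $d_j$ minus the first coordinate of $y_{j-1}$.

*Iteration $k$.* The new observation has the unique optimal vertex $\pi^1$. The rejected candidate leaves a permanent cut with numerator $d_j-x_1$. The solution set of the master problem becomes $[d_j,1]\times[d_{j-1},1]$, so the next candidate is $z_j=(s_j,s_{j-1})$.

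*Iteration $k+1$.* Since $\xi>3\cdot4^{-j}\ge s_j-s_{j-1}$, neither subproblem returns $\pi^3$. The cut at $z_j$ has numerator $\beta(d_j-x_2)$. Hence

$$
f_{k+1}(z_j)\le\frac{\beta a}{k+1},\qquad
f_{k+1}(y_{j-1})=\frac a{k+1},\qquad
\theta^{k+1}=-\frac ak.
$$

By (11), $z_j$ is accepted. The solution set becomes $[d_j,1]^2$, and the next candidate is $y_j$.

*Iteration $k+2$.* Again $\pi^3$ is not returned. The cut at $z_j$ is replaced by one with the same numerator. The candidate $y_j$ has estimated cost zero and is accepted by (11). Only zero cuts are then formed or replaced until $\tau_{j+1}$, which completes the induction.

Thus $\bar x^{\tau_j+1}=z_j$ for every $j\ge2$. Since $s_j-s_{j-1}\ge\frac32\,4^{-j}$,

$$
f(z_j)\ge E[\max\{s_j-s_{j-1}-\xi,0\}]
=\frac\alpha8(s_j-s_{j-1})^2>\frac\alpha4\,16^{-j}>\epsilon_{\tau_j+1}.\qquad■
$$

The example also bears on the selection and termination rules of Higle and Sen. Their Theorem 9 retains a new incumbent when its $\theta^k$ is at least the average of these values over all changes of incumbent so far. When $z_j$ is accepted, $\theta^k\ge-1/j^2$. The average is then taken over fewer than $2j$ nonpositive terms, the first of which is a fixed negative number. Hence the rule retains $z_j$ for all large $j$, and the selected subsequence has no rate either. Nor does the stability of $V_k$ give warning, since $V_k$ is constant from iteration $\tau_2$ onward.

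One cannot take $\alpha=0$ in Theorem 7. For any problem with fixed $T$, let $U$ be maximal among the sets that $V_k$ reaches with positive probability. Once $V_k=U$, all later $p_s$ vanish wp1, and (6) gives $e_s=O(\log s/s)$. Lemma 2 and (7) then show that the error is $O(\sqrt{\log k/k})$ with positive probability.

## 5. Conclusions

Under the original assumptions, the subsequence theorem for SD extends to the whole incumbent sequence. For fixed $T$, the expected number of misses has the Monte Carlo order $\epsilon^{-2}$, although the constant we obtain is exponential in $n$. This guarantee does not extend to a random technology matrix in high dimension, and under Rule R it cannot be turned into an almost sure rate.

Two questions remain open. We have determined the exponent for random $T$ only up to a constant factor. We also do not know whether arbitrarily slow convergence can occur on a single problem whose master problems all have unique solutions.

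## Appendix

**PROOF OF LEMMA 1.** Since $\ell'(y)\le S_k(y)=\ell(y)$,

$$
S_k(y')-\ell(y')\le(\nabla\ell'-\nabla\ell)(y'-y). \tag{A.1}
$$

*Random $T$.* We use a device that goes back to Dudley [1974]. The right-hand side of (A.1) is at most $\frac14\|(y'+\nabla\ell')-(y+\nabla\ell)\|^2$. The vectors $y+\nabla\ell$ lie in a ball of radius $C$. Dividing this ball into $C(1+\delta^{-n/2})$ sets of diameter at most $2\sqrt{\gamma\delta}$ gives the classes.

*Fixed $T$.* We classify points by the logarithms of finitely many slacks. Eisenbrand, Hähnle and Niemeier [2011] use a similar subdivision to cover a cube.

By the minimax theorem, there are weights $\lambda_{t,\pi}\ge0$, with $\sum_{\pi\in V}\lambda_{t,\pi}=1/k$ for each $t\le k$, such that

$$
\ell^0(x)=cx+\sum_{t,\pi}\lambda_{t,\pi}\,\pi(\omega^t-Tx)\ge v_k\quad\text{on }X.
$$

For each pair $e=(\pi,\pi')\in V^2$ with $\sum_t\lambda_{t,\pi}>0$, define

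$$
a_e=(\pi-\pi')T,\qquad
\phi_e(z)=\sum_t\lambda_{t,\pi}\max\{(\pi'-\pi)\omega^t+z,\ 0\}.
$$

Because $T$ is fixed, $a_e$ does not depend on $t$. The function $\phi_e$ is convex, nondecreasing and 1-Lipschitz, and it increases from zero to infinity. Let $z_e$ solve $\phi_e(z_e)=2\delta$, and put $u_e(y)=z_e-a_ey$.

If $y\in X$ and $S_k(y)\le v_k+\delta$, then

$$
\phi_e(a_ey)\le\sum_{t,\pi}\lambda_{t,\pi}\left[h(y,\omega^t)-\pi(\omega^t-Ty)\right]
=S_k(y)-\ell^0(y)\le\delta.
$$

Hence $u_e(y)\ge\delta$.

Let $\ell$ be a support at $y$, built from vertices $\pi_t$. For $e=(\pi,\pi')$, put $P_e=\sum_t\lambda_{t,\pi}\mathbf 1\{\pi_t=\pi'\}$. If $\pi_t=\pi'$, optimality gives $(\pi'-\pi)\omega^t+a_ey\ge0$. It follows that

$$
P_eu_e(y)\le\phi_e(z_e)=2\delta,\qquad
\nabla\ell-\nabla\ell^0=\sum_eP_ea_e. \tag{A.2}
$$

Let $\gamma'=\gamma/(4|V|^2)$, and classify $(y,\ell)$ by the integers $\lfloor\log_{1+\gamma'}u_e(y)\rfloor$. Within a class,

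$$
|a_e(y'-y)|\le\gamma'\min\{u_e(y),u_e(y')\}\quad\text{for every }e.
$$

By (A.2), $|(\nabla\ell-\nabla\ell^0)(y'-y)|\le2|V|^2\gamma'\delta$, and the same holds for $\ell'$. The right-hand side of (A.1) is therefore at most $\gamma\delta$.

It remains to count the classes. On the level set, each $u_e$ is at least $\delta$ and varies by at most $4B^3$. Its range thus contains at most $1+\log_{1+\gamma'}(1+4B^3/\delta)$ powers of $1+\gamma'$. The class of a point is consequently determined by the signs of $H\le C\log(2+1/\delta)$ affine functions, and there are at most $(2H+1)^n$ classes. ■

## References

Amenta, N. and Ziegler, G. M. (1999). Deformed Products and Maximal Shadows of Polytopes. *Contemp. Math.* **223** 57–90.

Birge, J. R., Lu, H. and Zhou, B. (2023). On the Convergence of L-shaped Algorithms for Two-Stage Stochastic Programming. arXiv:2309.01244.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of Classification: A Survey of Some Recent Advances. *ESAIM Probab. Statist.* **9** 323–375.

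Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Dudley, R. M. (1974). Metric Entropy of Some Classes of Sets with Differentiable Boundaries. *J. Approx. Theory* **10** 227–236.

Eisenbrand, F., Hähnle, N. and Niemeier, M. (2011). Covering Cubes and the Closest Vector Problem. *Proc. 27th Symposium on Computational Geometry* 417–423.

Goldfarb, D. (1994). On the Complexity of the Simplex Method. In *Advances in Optimization and Numerical Analysis*, Kluwer, 25–38.

Higle, J. L. and Sen, S. (1991). Stochastic Decomposition: An Algorithm for Two-Stage Linear Programs with Recourse. *Math. Oper. Res.* **16** 650–669.

Higle, J. L. and Sen, S. (1994). Finite Master Programs in Regularized Stochastic Decomposition. *Math. Programming* **67** 143–168.

Hjort, N. L. and Fenstad, G. (1992). On the Last Time and the Number of Times an Estimator Is More than $\epsilon$ from Its Target Value. *Ann. Statist.* **20** 469–489.

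Lan, G. (2022). Complexity of Stochastic Dual Dynamic Programming. *Math. Programming* **191** 717–754.

Liu, J. and Sen, S. (2020). Asymptotic Results of Stochastic Decomposition for Two-Stage Stochastic Quadratic Programming. *SIAM J. Optim.* **30** 823–852.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.

Sen, S. and Liu, Y. (2016). Mitigating Uncertainty via Compromise Decisions in Two-Stage Stochastic Linear Programming: Variance Reduction. *Oper. Res.* **64** 1422–1437.

Zhang, S. and Sun, X. A. (2022). Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization. *Math. Programming* **196** 935–985.
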